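# Linear Bandits with Fixed Latent Features and Adaptive Observed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed linear bandits in which each arm has $d$ observed features that change over time and latent features that stay fixed. If the observed features are chosen in advance, the latent ones add only $\tilde O(\sqrt{KT})$ to the regret over $T$ rounds. We ask what they cost when the observed features may respond to past rewards. We prove that, for all $d$, $K$ and $T$, the minimax regret is

$$\tilde\Theta\Big(\min\big\{T,\ (d^{1/6}K^{1/2}+d^{1/2}K^{1/4})\sqrt T\big\}\Big).$$

The two kinds of features therefore interact: with many arms, the observed dimension multiplies the cost of the latent features by $d^{1/6}$. Our algorithm combines (i) a moving anchor for each arm and (ii) an estimator whose confidence radius pays for only a fraction of the $K$ latent rewards. The lower bound uses the learner's uncertainty about the latent rewards to conceal the observed parameter.

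## 1. Introduction

We consider the time-varying version of the linear bandit with partially observable features introduced by Kim et al. (2025, Appendix D). The mean reward of an arm is linear in observed features, which change from round to round, and in latent features, which do not. In applications, the observed features are often computed from earlier rewards. An advertisement has a fixed but unrecorded appeal, while its recorded features include its recent click rate. Such features are correlated with the noise in the very data from which the appeal must be estimated.

The latent features contribute one unknown number per arm, so appending the standard basis of $\mathbb R^K$ gives a linear bandit in dimension $d+K$. For arbitrarily varying features, Kim et al. state a regret bound of order $\sqrt{(d+K)T}$ and omit its proof. This is the right rate when the features are fixed in advance (Chu et al., 2011). It says that the costs of the observed and latent features add.

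We ask whether the costs still add when the features are adaptive. Each cost is known separately. Latent features alone cost $\sqrt{KT}$. Adaptive observed features alone cost $\min\{d,K\}^{1/4}\sqrt{dT}$ up to logarithmic factors (Jin, 2026). We show that for $K\gg d$ the joint problem is polynomially harder than the sum of the two, and we determine its rate.

Our upper bound rests on two procedures. For (i), we center the features of each arm at a moving average that forgets $L$ times faster than the sample mean. The reward at this anchor can be estimated directly, at the cost of a bandit with $KL$ arms. For (ii), we learn the observed parameter from deviations around the anchors, using a second and slower estimate of each anchor's reward. The squared confidence radius is then $\tilde O(d+K/L)$ in place of the usual $\tilde O(d+K)$.

Our contributions are the following.

- We prove a lower bound of order $(d^{1/6}K^{1/2}+d^{1/2}K^{1/4})\sqrt T$ for every algorithm (Theorem 1). In particular, the rate $\sqrt{(d+K)T}$ does not extend to adaptive features.
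- We construct an estimator with squared radius $\tilde O(d+K/L)$, with no diversity or distributional condition on the features (Theorem 2).
- We give an algorithm that matches the lower bound up to logarithmic factors for all $d$, $K$ and $T$ (Theorem 3). It takes exponential time.
- We give a variant that takes $O(Kd^2)$ time per round and has regret $\tilde O((d^{1/4}K^{1/2}+d)\sqrt T)$ (Theorem 4).

## 2. Related Works

Our problem is connected to work on (i) adaptive features and (ii) arm-specific effects.

First, the closest work is Jin (2026), who determined the minimax regret for adaptive features without latent ones. That result improves on OFUL (Abbasi-Yadkori et al., 2011) and SquareCB (Foster & Rakhlin, 2020). Table 1 shows what these results give for our problem. For $K\le d$ our rate coincides with Jin's, and for $K\gg d$ we improve both the upper and the lower bound. At $K=d^2$, for example, the earlier bounds are $d\sqrt T$ and $d^{3/2}\sqrt T$, and the true rate is $d^{7/6}\sqrt T$.

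We use three ideas from Jin (2026): treating lists of "repairs" as experts for EXP4-IX (Neu, 2015), adding confidence widths to the rewards seen by EXP4-IX, and building a lower bound from blocks under a budget on posterior precision. What is new here is the estimator, and the cancellation against latent rewards in the lower bound. Hiding an arm among nearly orthogonal features is familiar from misspecified bandits (Lattimore et al., 2020).

Second, our model is a case of the hybrid model of Li et al. (2010). Das & Sinha (2024) analyze that model under a diversity condition, and Muthukumar & Krishnamurthy (2022) study arm intercepts with stochastic features. In panel data, the bias that arises from fixed effects and regressors that depend on past outcomes was analyzed by Nickell (1981). Our centered features resemble the differenced instruments of Arellano & Bover (1995) and the filtered IVX instruments of Kostakis et al. (2015). Our step sizes follow Jin et al. (2018), and the cancellation of cross terms in our potential is in the style of adaptive observers (Ioannou & Sun, 1996).

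**Table 1.** Regret divided by $\sqrt T$, for large $T$ and up to logarithmic factors. Earlier upper bounds are applied in dimension $d+K$.

| Observed features | Bound | Source | Rate |
|---|---|---|---|
| Fixed in advance | Upper | Chu et al. (2011) | $\sqrt{d+K}$ |
| Adaptive | Upper | OFUL | $d+K$ |
| Adaptive | Upper | SquareCB | $\sqrt{K(d+K)}$ |
| Adaptive | Upper | Jin (2026) | $K^{1/4}\sqrt{d+K}$ |
| Adaptive | Lower | Auer et al. (2002), Jin (2026) | $\sqrt K+\min\{d,K\}^{1/4}\sqrt d$ |
| Adaptive | **Upper and lower** | **Theorems 1 and 3** | $d^{1/6}K^{1/2}+d^{1/2}K^{1/4}$ |

## 3. Preliminaries

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$ and $\|z\|_W^2=z^\top Wz$. The map $\operatorname{clip}$ projects onto $[-1,1]$. The letters $c$ and $C$ denote positive absolute constants. Throughout, $d\ge1$, $K\ge2$, and

$$\Gamma=d^{1/3}K+d\sqrt K,\qquad \iota=\log(4dKT)>2.$$

### 3.2 Problem Formulation

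Arm $a\in[K]$ has a fixed latent feature vector $\mathbf u_a$ of unknown dimension. It enters the reward through the *latent reward* $b_a=\langle\mathbf u_a,\theta^{(u)}\rangle$. In round $t$, the learner sees observed features $x_{1,t},\dots,x_{K,t}\in\mathbb R^d$, selects $a_t$, and receives

$$y_t=\mu_{a_t,t}+\epsilon_t,\qquad \mu_{a,t}=\langle x_{a,t},\theta\rangle+b_a.$$

The parameters $\theta$ and $b$ are fixed and unknown. The features are *adaptive*: as in Abbasi-Yadkori et al. (2011) and Jin (2026), they may be any randomized function of the parameters and the earlier rounds.

**Assumption 1 (Noise).** Conditionally on everything up to and including the choice of $a_t$, the noise $\epsilon_t$ is centered and $1$-sub-Gaussian.

**Assumption 2 (Scale).** All entries of $\theta$, $b$ and $x_{a,t}$, and all means $\mu_{a,t}$, lie in $[-1,1]$.

The regret is $\operatorname{Reg}(T)=\sum_{t\le T}(\max_a\mu_{a,t}-\mu_{a_t,t})$. Let $R^*(d,K,T)$ be the infimum over algorithms of the supremum over environments of $\mathbb E\operatorname{Reg}(T)$. We begin with the lower bound.

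**Theorem 1 (Regret lower bound).** For all $d$, $K$ and $T$,

$$R^*(d,K,T)\ge\frac{c}{\sqrt{\log(2dK)}}\min\{T,\sqrt{\Gamma T}\}.$$

*Sketch of proof.* Split the horizon into $L$ blocks. In each block, one hidden arm is better by $\Delta\asymp\sqrt{KL/T}$, a gap too small to find among $K$ arms within the block. The environment creates this gap by aligning the arm's feature with an unknown $D$-dimensional component of $\theta$.

When $K>D$, that component also shifts the other arms by about $\Delta/\sqrt D$, which could expose it. The environment chooses their features so that these shifts cancel against part of the learner's error about $b$. Each block uses up variance $\Delta^2/D$ of each $b_a$, out of a supply of order $K/T$. This is affordable if $L^2\lesssim D$.

Using new coordinates in each block gives $D\asymp d/L$ and allows $L\asymp d^{1/3}$. Reusing coordinates gives $D\asymp d$, and the uncertainty in $\theta$ then lasts for $L\asymp d/\sqrt K$ blocks. ∎

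The complete proof is in Appendix A.1.

## 4. Estimation with Adaptive Observed Features

### 4.1 Moving Anchors

Fix an integer $L\ge8$. In a warm-up phase, pull each arm $8L$ times. Let $n_a$ count the pulls of arm $a$. Initialize the *anchor* $m_a$ and the *anchor average* $\bar y_a$ to the arm's average feature and average reward in the warm-up.

Afterwards, when arm $a$ is pulled for the $n$th time, with feature $x$ and reward $y$, set

$$m_a\leftarrow m_a+\frac Ln(x-m_a),\qquad \bar y_a\leftarrow\bar y_a+\frac Ln(y-\bar y_a).\tag{1}$$

Let $c_a=\langle m_a,\theta\rangle+b_a$ be the mean reward at the anchor. It is a convex combination of past means, so $|c_a|\le1$. Using the anchors at the start of round $t$, define $z_{a,t}=x_{a,t}-m_a$. Then

$$\mu_{a,t}=c_a+\langle z_{a,t},\theta\rangle,\qquad|\langle z_{a,t},\theta\rangle|\le2.\tag{2}$$

The first term is estimated by $\bar y_a$. It remains to estimate $\theta$ in the directions $z_{a,t}$.

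### 4.2 Two-Rate Estimator

The averages $\bar y_a$ are too noisy to be used in learning $\theta$. We therefore keep a second estimate $\hat c_a$ of $c_a$. It follows the motion of the anchor at rate $L/n$, but absorbs residuals only at rate $1/n$.

After the warm-up, set $W=I_d$, $\hat\theta=0$ and $\hat c_a=\operatorname{clip}(\bar y_a)$. When arm $a$ is pulled for the $n$th time, with $z=z_{a,t}$ and reward $y$, perform these steps in order.

1. Project $\hat\theta$ onto $\{\vartheta:|\langle z,\vartheta\rangle|\le2\}$ in the norm $\|\cdot\|_W$.
2. Compute $r=y-\hat c_a-\langle z,\hat\theta\rangle$.
3. Set $\hat c_a\leftarrow\operatorname{clip}\big(\hat c_a+(L\langle z,\hat\theta\rangle+r)/n\big)$.
4. Set $W\leftarrow W+zz^\top$, and then $\hat\theta\leftarrow\hat\theta+W^{-1}zr$.

We will also modify $\hat\theta$ at the start of a round. A modification is *admissible* if it does not increase $\|\hat\theta-\theta\|_W^2$ and is determined before the action of that round is chosen. It may depend on $\theta$.

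**Theorem 2 (Error of the two-rate estimator).** Fix any policy after the warm-up and any rule for making admissible modifications. Let $S$ be the total decrease in $\|\hat\theta-\theta\|_W^2$ caused by the modifications so far. With probability at least $1-1/T$, at all times after the warm-up and for all arms $a$,

$$|\bar y_a-c_a|\le2\sqrt{\iota L/n_a},\qquad \|\hat\theta-\theta\|_W^2+S\le\beta^2:=100\,\iota^2\Big(d+\frac KL\Big).$$

The proof, in Appendix A.2, uses the potential

$$\Phi=\|\hat\theta-\theta\|_W^2+\frac1L\sum_an_a(\hat c_a-c_a)^2.\tag{3}$$

An error in $\hat c_a$ contaminates the update of $\hat\theta$, and an error in $\hat\theta$ contaminates the update of $\hat c_a$. With the weights $n_a/L$, the two leading cross terms cancel exactly. The same weights divide the contribution of each arm by $L$.

## 5. Proposed Algorithm and Regret Analysis

### 5.1 The `Anchor-Repair` Algorithm

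For a radius $\gamma>0$, define the predictions and widths

$$\hat\mu_{a,t}=\operatorname{clip}\big(\bar y_a+\langle z_{a,t},\hat\theta\rangle\big),\qquad w_{a,t}=\min\Big\{2,\ 2\sqrt{\iota L/n_a}+\gamma\|z_{a,t}\|_{W^{-1}}\Big\}.$$

An estimator *recommends* the first arm that maximizes $\hat\mu_{a,t}+w_{a,t}$.

To work with a radius smaller than $\beta$, we use the repairs of Jin (2026). The *repair* $(t,a,\omega)$, with $\omega\in\{-1,1\}$, performs

$$\hat\theta\leftarrow\hat\theta-\omega\gamma\,\frac{W^{-1}z_{a,t}}{\|z_{a,t}\|_{W^{-1}}}\tag{4}$$

at the start of round $t$. It does nothing if $z_{a,t}=0$.

An *expert* is a list of at most $L$ repairs. There are at most $(2KT+1)^L\le e^{L\iota}$ experts. Each keeps its own $(\hat\theta,\hat c)$, while $n_a$, $m_a$, $\bar y_a$ and $W$ are shared. All experts therefore have the same widths.

**Algorithm 1 (`Anchor-Repair`).**

1. Set $L=\max\{8,\lceil d^{1/3}+d/\sqrt K\rceil\}$, $\gamma=\beta/\sqrt L$, $\nu=\sqrt{L\iota/(KT)}$ and $H=5+2\sqrt\iota$.
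2. Run the warm-up and give every expert weight one.
3. In each remaining round $t$:
   - Each expert applies its repairs for round $t$, in order, and recommends an arm.
   - Let $p_{a,t}$ be the fraction of the weight that recommends $a$. Play $a_t\sim p_{\cdot,t}$ and observe $y_t$.
   - Compute $Y_t=\frac12-\frac12\operatorname{clip}\big((y_t+2w_{a_t,t})/H\big)$.
   - Multiply the weight of each expert that recommended $a_t$ by $\exp\big(-\nu Y_t/(p_{a_t,t}+\nu)\big)$.
   - Update all estimators as in Section 4.2, updating the shared $W$ once, and apply (1).

The algorithm uses no information about the latent features beyond Assumption 2.

### 5.2 Regret Analysis

**Theorem 3 (Regret of `Anchor-Repair`).** For all $d$, $K$ and $T$,

$$\mathbb E\operatorname{Reg}(T)\le C\iota^{3/2}\sqrt{\Gamma T}.$$

Since the regret never exceeds $2T$, Theorems 1 and 3 give $R^*(d,K,T)=\tilde\Theta(\min\{T,\sqrt{\Gamma T}\})$.

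Up to logarithmic factors, the anchor averages and the search over experts each cost $\sqrt{KLT}$. The error in $\hat\theta$ costs $\gamma\sqrt{dT}\approx\sqrt{(d^2/L+dK/L^2)T}$. Balancing $KL$ against $dK/L^2$ gives the exponent $1/6$.

Dropping the repairs gives an efficient algorithm. Let `Anchor-UCB` run the warm-up and then follow the recommendation of a single estimator, with $L=\max\{8,\lceil\sqrt d\rceil\}$ and $\gamma=\beta$.

**Theorem 4 (Regret of `Anchor-UCB`).** `Anchor-UCB` uses $O(Kd^2)$ operations per round. With probability at least $1-1/T$,

$$\operatorname{Reg}(T)\le C\iota^{3/2}\big(d^{1/4}K^{1/2}+d\big)\sqrt T.$$

For $K\ge d^{3/2}$, this is within a factor $\tilde O(d^{1/12})$ of the rate $\sqrt{\Gamma T}$. Both theorems are proved in Appendix A.3.

## 6. Conclusion

We determined, up to logarithmic factors, the minimax regret of linear bandits with fixed latent features and adaptive observed features. When there are more arms than observed features, uncertainty about the latent rewards can conceal the observed parameter, and the two costs no longer add. We have not shown that the optimal rate is attainable in polynomial time. Another open direction is the general hybrid model, in which each arm has a vector of its own parameters.

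## A. Missing Proofs

### A.1 Proof of Theorem 1

Let $\lambda=\log(2dK)$, and let $C_0$ be a sufficiently large absolute constant.

With all features zero, the problem is a $K$-armed bandit, so $R^*\ge c\min\{T,\sqrt{KT}\}$ (Auer et al., 2002). We can also run $\min\{d,T\}$ two-armed problems in sequence, the $i$th with $b=0$, $x_{1,t}=e_i$ and all other features zero. This gives the standard bound $R^*\ge c\min\{T,\sqrt{dT}\}$ (Chu et al., 2011). These two bounds prove the theorem unless

$$\Gamma>C_0(d+K)\lambda,\tag{5}$$

which we now assume. Since $\Gamma\le2\sqrt{\min\{d,K\}}\,(d+K)$, we have $\min\{d,K\}\ge(C_0\lambda/2)^2$.

**Step 1: Parameters.** In this proof, set

$$L=\big\lceil\max\{d^{1/3},d/\sqrt K\}\big\rceil,\quad n=\max\{\lceil T/L\rceil,K\},\quad N=nL,\quad\Delta=\tfrac1{32}\sqrt{K/n},\quad k=\lfloor K/2\rfloor.$$

Then $L\le d$, $KL\ge\Gamma/2$, $N\ge T$ and $\Delta\le1/32$. We construct $L$ blocks of $n$ rounds and use the first $T$ rounds. Define $D$, $\kappa$ and $\sigma_0$ as follows, where $\tau=\Delta/\sqrt D$.

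| Case | Range | $D$ | $\kappa$ | $\sigma_0^2$ |
|---|---|---|---|---|
| A | $K\ge d^{4/3}$ | $\lfloor d/L\rfloor$ | $1/2$ | $\tau^2$ |
| B | $d\le K<d^{4/3}$ | $\lfloor d/2\rfloor$ | $1/2$ | $d/N$ |
| C | $K<d$ | $\lfloor d/2\rfloor$ | $0$ | $d/N$ |

Case C is the range already settled by Jin (2026) for $T\ge d^2$. In that case $k\le D$.

In case A, $L\le2d^{1/3}$ and $D\ge d^{2/3}/4$. In cases B and C, $L\le2d/\sqrt K$ and $D\ge d/4$. Thus $D\ge C_0\lambda/8$ in all cases. Also, $L^2\le16D$ in cases A and B, and $KL^2\le16Dd$ in cases B and C. Since $\tau^2=KL/(1024ND)$,

$$\tau^2\le\frac K{64NL}\ \text{ in cases A, B},\qquad\tau^2\le\frac d{64NL}\ \text{ in cases B, C}.\tag{6}$$

Let $\rho^2=(d+K)/N$. Then $\sigma_0\le\rho$, and (5) gives

$$\Delta^2\ge C_0\lambda\rho^2/2048.\tag{7}$$

Draw $\theta\sim\mathcal N(0,\sigma_0^2I_d)$ and $b\sim\mathcal N(0,(K/N)I_K)$ independently, and use standard Gaussian noise. We enforce Assumption 2 in Step 4. The environment will not depend on the algorithm, so we may condition on the learner's random seed and treat it as deterministic.

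**Step 2: One block.** We define increasing $\sigma$-fields $\mathcal G_i$ that contain the learner's history before block $i$, with $\mathcal G_1$ trivial. We maintain the following invariant, which holds for $i=1$.

- Given $\mathcal G_i$, the variables $\theta,b_1,\dots,b_K$ are independent and Gaussian. Denote their covariances by $\Sigma,\sigma_1^2,\dots,\sigma_K^2$.
- We have $\sum_a\sigma_a^{-2}\le N+3n(i-1)$.
- In case A, the first $(i-1)D$ coordinates of $\theta$ are $\mathcal G_i$-measurable, and the rest have their prior law.
- In cases B and C, $\operatorname{tr}\Sigma^{-1}\le N+3n(i-1)$.

Both bounds are at most $4N$. Hence there is a set $\mathcal A$ of $k$ arms with $\sigma_a^2\ge K/(8N)$.

Choose $U\in\mathbb R^{d\times D}$ with orthonormal columns. In case A, these are the next $D$ coordinate vectors. In cases B and C, they are eigenvectors of $\Sigma$ with eigenvalues at least $d/(8N)$, which exist by the trace bound.

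We have $\tau^2UU^\top\preceq\Sigma$ and $\kappa^2\tau^2\le\sigma_a^2$ on $\mathcal A$, by (6) and, in case A, by the choice of $\sigma_0$. We can therefore write

$$\theta=\tau Us+\theta',\qquad b_a=\kappa\tau\zeta_a+b'_a,$$

where $s\in\mathbb R^D$ and $(\zeta_a)_{a\in\mathcal A}$ are standard Gaussian, $\zeta_a=0$ for $a\notin\mathcal A$, and $s,\zeta,\theta',b'$ are independent Gaussians given $\mathcal G_i$. The environment realizes this decomposition by drawing $(s,\zeta)$ from their conditional law given $(\mathcal G_i,\theta,b)$.

Apply Lemma 1 to $(s,\zeta)$, with indices in $\mathcal A$, to obtain $J$, $Z$, $\mathcal E$, $\delta_a$ and $h_a$. Set $\delta_a=0$ for $a\notin\mathcal A$. Throughout the block, show the features $x_a=U\delta_a$, which lie in the unit ball. On $\mathcal E$, the means are

$$\mu_a=\xi_a+\tau h_J\mathbf 1\{a=J\},\qquad\xi_a=\langle U\delta_a,\theta'\rangle+b'_a,\qquad\frac\Delta4\le\tau h_J\le\Delta.\tag{8}$$

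**Step 3: The invariant is preserved.** Write $\epsilon_t=\epsilon_t'+\epsilon_t''$ with independent $\mathcal N(0,1/2)$ summands. The environment can generate this split after round $t$. To obtain $\mathcal G_{i+1}$, add to $\mathcal G_i$ the variables $s$ and $\zeta$, the extra randomness of Lemma 1, and the pairs

$$\big(\langle x_{a_t},\theta\rangle+\epsilon_t',\ \ b_{a_t}+\epsilon_t''\big)$$

from the rounds of the block. Each action is a function of variables revealed earlier, and each observation is linear in only one of $\theta,b_1,\dots,b_K$. Gaussianity and independence are therefore preserved.

Revealing $\zeta$ lowers each variance in $\mathcal A$ by $\kappa^2\tau^2\le\sigma_a^2/2$. By (6), its inverse grows by at most

$$\frac{2\kappa^2\tau^2}{\sigma_a^4}\le2\cdot\frac K{64NL}\cdot\frac{64N^2}{K^2}=\frac{2n}K.$$

This adds at most $n$ over the $k$ arms. The observations add $2$ per round, so $\sum_a\sigma_a^{-2}$ grows by at most $3n$.

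In cases B and C, the same computation applies to the $D\le d/2$ chosen eigenvalues of $\Sigma$. Each observation adds $2\|x_{a_t}\|_2^2\le2$ to $\operatorname{tr}\Sigma^{-1}$, so the trace also grows by at most $3n$. In case A, $s$ determines the $D$ chosen coordinates, and no later coordinate is involved.

**Step 4: The background means are small.** In each block, $(\theta',b')$ is the conditional expectation of $(\theta,b)$ given $(\mathcal G_i,\theta',b')$. By Jensen's inequality, each $b_a'$ is $\rho$-sub-Gaussian.

In case A, $U^\top\theta'=0$. In cases B and C, Jensen's inequality gives $\mathbb E\exp(\|\theta'\|_2^2/(4\sigma_0^2))\le2^{d/2}$. Thus $\|\theta'\|_2^2\le4d\rho^2$ except with probability $e^{-d/2}$. Given $(\mathcal G_i,\theta')$, the vector $\delta_a$ is rotation invariant and lies in the unit ball. Hence $\langle U\delta_a,\theta'\rangle$ is conditionally sub-Gaussian with variance proxy $\|\theta'\|_2^2/D$, which is then at most $16\rho^2$.

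Take a union bound over the $L\le d$ blocks and the $K$ arms, using (7), Lemma 1 and $D\ge C_0\lambda/8$. For $C_0$ large, the following event $\mathcal V$ has probability at least $0.9$:

- $\|\theta\|_\infty\le1$ and $\|b\|_\infty\le1$;
- in every block, $\mathcal E$ holds and $\max_a|\xi_a|\le\Delta/16$.

On $\mathcal V$, Assumption 2 holds. To make it hold always, replace $(\theta,b)$ by zero if it violates the assumption, and show zero features from the first block whose means would violate it. The modified process agrees with the original one on $\mathcal V$.

**Step 5: The hidden arm is rarely played.** Consider a round $t$ in block $i$ of the original process. Condition on $(\mathcal G_i,Z,\theta',b')$, and suppose that $\mathcal E$ holds. This fixes the features, the vector $\xi$ and the numbers $h_a$. By Lemma 1, $J$ is still uniform on $\mathcal A$.

Let $P_j$ be the law of the block when $J=j$, and let $P_0$ be its law when the means are $\xi$. If $N_j$ counts the pulls of arm $j$ in the block, then (8) gives $\operatorname{KL}(P_0\|P_j)\le\Delta^2\,\mathbb E_0[N_j]/2$. By Pinsker's and Jensen's inequalities,

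$$\frac1k\sum_{j\in\mathcal A}P_j(a_t=j)\le\frac1k+\sqrt{\frac{n\Delta^2}{4k}}\le\frac1k+\frac1{32}\le0.1.$$

So $\mathcal V\cap\{a_t\ne J\}$ has probability at least $0.8$. On this event, the regret in round $t$ is at least $\Delta/4-2\Delta/16=\Delta/8$.

Since $n\le\max\{2T/L,K\}$, the regret averaged over the prior is at least

$$T\Delta/10\ge c\min\{T,\sqrt{KLT}\}\ge c'\min\{T,\sqrt{\Gamma T}\}.$$

Some fixed $(\theta,b)$ attains at least this average. ∎

*Remark.* The construction also works under Euclidean normalization. Its features lie in the unit ball, and $\mathbb E(\|\theta\|_2^2+\|b\|_2^2)\le(d+K)^2/N$. For $T\ge100(d+K)^2$, we may add the condition $\|\theta\|_2^2+\|b\|_2^2\le1$ to $\mathcal V$ at a cost of $0.01$ in probability.

### A.2 Proof of Theorem 2

**Anchor averages.** After $n$ pulls of arm $a$, the error $\bar y_a-c_a$ is a convex combination of that arm's first $n$ noise variables, with deterministic weights. At $n=8L$, all weights equal $1/(8L)$. By induction, they are at most $L/n$ for all $n\ge8L$, because $\frac L{n-1}(1-\frac Ln)\le\frac Ln$. Their squares thus sum to at most $L/n$.

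For fixed $(a,n)$, the weight given to $\epsilon_t$ is known once $a_t$ is chosen, so the sub-Gaussian martingale bound applies. Except with probability $2(K+1)Te^{-2\iota}\le1/(2T)$, we have

$$|\bar y_a-c_a|\le2\sqrt{\iota L/n_a}\ \text{ at all times},\qquad|\epsilon_t|\le2\sqrt\iota\ \text{ for all }t,\tag{9}$$

and also $n_a(\bar y_a-c_a)^2\le4\iota$ for all $a$ at the end of the warm-up. On this event, the potential (3) starts at a value of at most $d+4K\iota/L$.

**One update.** By (2), the slab in step 1 contains $\theta$, so the projection does not increase $\Phi$. After the projection, write

$$u=\langle z,\hat\theta-\theta\rangle,\qquad\eta=\hat c_a-c_a,\qquad q=z^\top(W+zz^\top)^{-1}z.$$

Then $|u|\le4$, $|\eta|\le2$ and $r=\epsilon_t-u-\eta$. Step 4 changes the first term of $\Phi$ by exactly

$$u^2+2ur+qr^2=-u^2-2u\eta+2u\epsilon_t+qr^2.\tag{10}$$

By (1), $c_a$ increases by $(L/n)\langle z,\theta\rangle$ and stays in $[-1,1]$. The new error of $\hat c_a$ is therefore at most $|\eta+(Lu+r)/n|$ in absolute value. Its weight rises from $(n-1)/L$ to $n/L$. Hence the second term of $\Phi$ changes by at most

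$$\frac{\eta^2}L+2u\eta+\frac{2\eta r}L+\frac{(Lu+r)^2}{nL}.\tag{11}$$

The terms $\mp2u\eta$ cancel in the sum of (10) and (11). Since $n\ge8L$ and $L\ge8$,

$$\frac{(Lu+r)^2}{nL}\le\frac{u^2}4+\frac{2r^2}{nL},\qquad\frac{2|u\eta|}L\le\frac{\eta^2}{2L}+\frac{u^2}4.$$

Substitute $r=\epsilon_t-u-\eta$ in the term $2\eta r/L$, and put $v=u+\eta/L$. The change in $\Phi$ is at most

$$-\frac{u^2}2-\frac{\eta^2}{2L}+2v\epsilon_t+\Big(q+\frac2{nL}\Big)r^2\ \le\ 2v\epsilon_t-\frac{v^2}4+\Big(q+\frac2{nL}\Big)r^2.\tag{12}$$

**Summation.** The number $v_t$ is determined before $\epsilon_t$ is drawn. Thus $\exp\sum_t(v_t\epsilon_t/4-v_t^2/32)$ is a supermartingale. By Ville's inequality, all partial sums of $2v_t\epsilon_t-v_t^2/4$ are at most $8\iota$, except with probability $e^{-\iota}\le1/(2T)$.

By (9), $r^2\le(2\sqrt\iota+6)^2\le40\iota$. Each update increases $\log\det W$ by $-\log(1-q)\ge q$, and $\|z\|_2^2\le4d$. Therefore

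$$\sum_tq_t\le d\log(1+4T)\le d\iota.\tag{13}$$

The terms $2/(nL)$ sum to at most $2K\iota/L$. Admissible modifications lower $\Phi$ by $S$ in total. Summing (12) gives

$$\Phi+S\le d+\frac{4K\iota}L+8\iota+40\iota^2\Big(d+\frac{2K}L\Big)\le\beta^2.\qquad∎$$

### A.3 Proofs of Theorems 3 and 4

If $T\le8KL$, the regret is at most $2T\le2\sqrt{8KLT}$, and both theorems hold. Otherwise, the warm-up costs at most $16KL\le16\sqrt{KLT}$. All sums below run over the remaining rounds.

We have $\min\{1,\|z\|_{W^{-1}}^2\}\le2q$. By (13) and the Cauchy–Schwarz inequality,

$$\sum_tw_{a_t,t}\le4\sqrt{\iota KLT}+(\gamma+2)\sqrt{2\iota dT}.\tag{14}$$

Suppose that (9) holds and that an estimator satisfies

$$|\langle z_{a,t},\hat\theta-\theta\rangle|\le\gamma\|z_{a,t}\|_{W^{-1}}\quad\text{for all }a.\tag{15}$$

Then (2) gives $|\hat\mu_{a,t}-\mu_{a,t}|\le w_{a,t}$ for all $a$. Its recommendation $\pi_t$ therefore satisfies

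$$\max_a\mu_{a,t}\le\hat\mu_{\pi_t,t}+w_{\pi_t,t}\le\mu_{\pi_t,t}+2w_{\pi_t,t}.\tag{16}$$

**Proof of Theorem 4.** With $\gamma=\beta$, Theorem 2 implies (15) in every round. By (14) and (16), the regret is at most $C\iota^{3/2}\sqrt{(KL+d^2+dK/L)T}$. The choice $L\asymp\sqrt d$ gives the claim. Each width, the slab projection and the rank-one update of $W^{-1}$ take $O(d^2)$ operations. ∎

**Proof of Theorem 3.** Consider an auxiliary estimator that knows $\theta$ and is fed the data collected by the algorithm. At the start of each round, while some arm $a$ violates (15), it applies (4) with $\omega=\operatorname{sign}\langle z_{a,t},\hat\theta-\theta\rangle$. Each such repair changes $\|\hat\theta-\theta\|_W^2$ by

$$\gamma^2-2\gamma\,\frac{|\langle z_{a,t},\hat\theta-\theta\rangle|}{\|z_{a,t}\|_{W^{-1}}}<-\gamma^2.$$

The repairs are thus admissible, and the loop ends in every round. On the event of Theorem 2, there are at most $\beta^2/\gamma^2=L$ repairs in total. The auxiliary estimator then coincides with one of the experts, and that expert satisfies (16) in every round.

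Let $\ell_{a,t}$ be the conditional mean of $Y_t$ when arm $a$ is played in round $t$. Since $|\mu_{a,t}+2w_{a,t}|\le5$, the bias from clipping satisfies

$$\big|H(1-2\ell_{a,t})-\mu_{a,t}-2w_{a,t}\big|\le\int_{2\sqrt\iota}^\infty2e^{-x^2/2}\,dx\le\frac1T.$$

For the expert just identified, (16) gives

$$\max_a\mu_{a,t}-\mu_{a_t,t}\le2H(\ell_{a_t,t}-\ell_{\pi_t,t})+2w_{a_t,t}+\frac2T.$$

Let $G=\max_\pi\sum_t(\ell_{a_t,t}-\ell_{\pi_t,t})$, where $\pi$ ranges over all experts. Lemma 2 gives $\mathbb EG\le4\sqrt{\iota KLT}$. The event of Theorem 2 fails with probability at most $1/T$, and we always have $\operatorname{Reg}(T)\le2T$ and $G\ge-T$. Therefore

$$\mathbb E\operatorname{Reg}(T)\le16KL+2H\,\mathbb EG+2\,\mathbb E\sum_tw_{a_t,t}+2H+4.$$

By (14) and $\gamma=\beta/\sqrt L$, this is at most

$$C\iota^{3/2}\sqrt{\Big(KL+d+\frac{d^2}L+\frac{dK}{L^2}\Big)T}.$$

Finally, $KL\le8\Gamma$ and $d\le\Gamma$, while $d^2/L\le d\sqrt K$ and $dK/L^2\le d^{1/3}K$. ∎

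## B. Technical Lemmas

### B.1 Planting a Hidden Arm

**Lemma 1.** Let $s\sim\mathcal N(0,I_D)$ and $\zeta\sim\mathcal N(0,I_k)$ be independent. Suppose that $\kappa=1/2$, or that $\kappa=0$ and $k\le D$. Using extra independent randomness, one can construct an index $J$ uniform on $[k]$ and a variable $Z$ independent of $J$. The variable $Z$ determines an event $\mathcal E$, vectors $\delta_a\in\mathbb R^D$ and numbers $h_a$ such that:

1. $\mathbb P(\mathcal E^c)\le Cke^{-cD}$.
2. Each $\delta_a$ lies in the unit ball and has a rotation-invariant law.
3. On $\mathcal E$, for all $a$, we have $h_a\in[\sqrt D/4,\sqrt D]$ and
$$\langle\delta_a,s\rangle+\kappa\zeta_a=h_a\mathbf 1\{a=J\}.$$

*Proof.* Draw $J$ uniformly and independently, and let $\hat s=s/\|s\|_2$.

Suppose first that $\kappa=1/2$. Draw independent $g_1',\dots,g_k'\sim\mathcal N(0,I_D)$, and set

$$g_J=\|g_J'\|_2\,\hat s,\qquad g_a=-\zeta_a\hat s+(I-\hat s\hat s^\top)g_a'\quad(a\ne J).$$

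Given $(J,s,\zeta_J,g_J')$, the vectors $g_a$ with $a\ne J$ are independent standard Gaussians. Given $J$, the vector $g_J$ is standard Gaussian and independent of $(\|s\|_2,\zeta_J)$. So the law of $Z=(g_1,\dots,g_k,\|s\|_2,\zeta_J)$ is the same product law for every value of $J$.

Let $\mathcal E$ be the event that $|\zeta_J|\le\sqrt D/4$ and that $\|s\|_2$ and all $\|g_a\|_2$ lie in $[\frac34\sqrt D,\frac54\sqrt D]$. Gaussian concentration gives claim 1. Claims 2 and 3 follow by substitution, with

$$\delta_a=\mathbf 1_{\mathcal E}\,\frac{g_a}{2\|s\|_2},\qquad h_a=\frac{\|g_a\|_2+\zeta_J}2.$$

Now suppose that $\kappa=0$ and $k\le D$. Set $g_J=\hat s$, and complete it uniformly at random to an orthonormal frame $(g_1,\dots,g_k)$. The frame is uniformly distributed and independent of $(J,\|s\|_2)$. Take $Z=(g_1,\dots,g_k,\|s\|_2)$, $\delta_a=g_a/2$ and $h_a=\|s\|_2/2$. Let $\mathcal E$ be the event that $\|s\|_2\in[\frac34\sqrt D,\frac54\sqrt D]$. ∎

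### B.2 Competing with the Best Expert in Hindsight

The following is the argument of Neu (2015), written for random losses.

**Lemma 2.** Run the weight update of Algorithm 1 with $M$ experts, any $\nu>0$, and losses $Y_t\in[0,1]$ with conditional means $\ell_{a,t}$. The recommendations $\pi_t$ may depend on the past. Then

$$\mathbb E\max_\pi\sum_t(\ell_{a_t,t}-\ell_{\pi_t,t})\le\frac{2\log M}\nu+\frac32\nu KT.$$

*Proof.* Let $\hat\ell_{a,t}=Y_t\mathbf 1\{a_t=a\}/(p_{a,t}+\nu)$. The exponential weights inequality for nonnegative losses gives, for every expert $\pi$,

$$\sum_{t,a}p_{a,t}\hat\ell_{a,t}-\sum_t\hat\ell_{\pi_t,t}\le\frac{\log M}\nu+\frac\nu2\sum_{t,a}p_{a,t}\hat\ell_{a,t}^2.$$

We have $\sum_ap_{a,t}\hat\ell_{a,t}=Y_t-\nu\sum_a\hat\ell_{a,t}$ and $p_{a,t}\hat\ell_{a,t}\le1$. Also, $\mathbb E\sum_a\hat\ell_{a,t}\le K$. Hence

$$\mathbb E\max_\pi\sum_t(Y_t-\hat\ell_{\pi_t,t})\le\frac{\log M}\nu+\frac32\nu KT.$$

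For a recommended arm $a$, let $x=\nu Y_t\mathbf 1\{a_t=a\}/p_{a,t}$. Then $\nu\hat\ell_{a,t}\le x/(1+x)\le\log(1+x)$. The conditional mean of $e^{\nu\hat\ell_{a,t}}$ is therefore at most $1+\nu\ell_{a,t}\le e^{\nu\ell_{a,t}}$.

It follows that $\mathbb E\exp\big(\nu\sum_t(\hat\ell_{\pi_t,t}-\ell_{\pi_t,t})\big)\le1$ for each $\pi$. By Jensen's inequality,

$$\mathbb E\max_\pi\sum_t(\hat\ell_{\pi_t,t}-\ell_{\pi_t,t})\le\frac{\log M}\nu.$$

Adding the last two displayed bounds and using $\mathbb EY_t=\mathbb E\ell_{a_t,t}$ proves the lemma. ∎
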